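# ON THE LIMITS OF LMI CONVEXIFICATION FOR GENERIC MINIMUM DISTANCE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Keywords**: Optimization, Linear Matrix Inequalities (LMIs), Sums of squares, Convex hull, Robustness.

## Abstract

This paper studies the euclidean distance of a variable point from a fixed polynomial surface of degree $m\ge3$ in $\mathbb R^n$. The aim is to find out whether Linear Matrix Inequalities (LMIs) compute this distance exactly when the surface has no special structure. The first result gives, for $n\ge55$, a nonempty open set of surfaces whose distance problem is not solved by any LMI that is affine in the point, whatever its size and number of auxiliary variables. For even $m$, the same method gives an open set of smooth compact surfaces whose convex hulls have no LMI representation. The second result finds the critical dimension for the usual sum of squares lower bounds. For $n\le8$ and a generic surface, a single relaxation order is exact on any given bounded set of points. For every $n\ge9$ this fails on a nonempty open set of surfaces.

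## 1 Introduction

Stability margins and estimates of domains of attraction can often be written as the distance of a point from a polynomial surface. Chesi, Tesi, Vicino and Genesio [1] asked how far LMI techniques can go in solving this non-convex problem. They obtained a lower bound from a one-parameter family of LMIs, with an a posteriori test of its tightness. Raising the degree of the certificate turns such bounds into hierarchies [2],[3].

These hierarchies terminate for generic data [4], at an order that depends on the data. Uniform orders are known under nondegeneracy assumptions on the minimizers [5], for points close to a regular point of a quadratic variety [6], and on compact nonsingular curves [7]. In higher dimension no order serves all objectives of a given large degree [8]. These results do not settle the distance problem, because degenerate nearest points cannot be avoided once the point is allowed to move.

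There are also obstructions to LMIs of every kind. Scheiderer [9] disproved the conjecture of Helton and Nie [10] that all convex semialgebraic sets have LMI representations. Further counterexamples are in [11],[12]. These sets are highly structured, and one could hope that a small perturbation of the defining equations restores representability.

This paper shows that such a hope is unfounded. For $n\ge55$ the obstruction can persist under all small perturbations of a smooth surface, already in degree three. We know of no earlier counterexample with this property. We then prove that the sum of squares bounds are uniformly exact on bounded sets, for generic surfaces of degree $m\ge3$, if and only if $n\le8$.

Section 2 states the problem and two basic lemmas. Section 3 constructs the surfaces with no LMI representation. Sections 4 and 5 treat the lower bounds for $n\ge9$ and $n\le8$. Section 6 contains two examples and Section 7 some final comments.

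### Notation.

$A'$: transpose of $A$;

$E$: identity matrix;

$A>0$ ($A\ge0$): positive definite (semidefinite) matrix;

$\|\cdot\|$: euclidean norm, also written $|\cdot|$ in the plane;

$\Sigma_k$: sums of squares of polynomials of degree at most $k$;

$j$-jet: Taylor polynomial of order $j$;

$\mathfrak m$: ideal of the analytic germs vanishing at $0\in\mathbb R^2$;

generic: outside a proper algebraic subset of the coefficient space.

## 2 Problem formulation and preliminaries

Let $p$ be a polynomial of degree at most $m$ in $n\ge2$ variables, with nonempty real zero set $\mathcal S$.

### Problem I.

Compute, as a function of $y$,

$$\rho^*(y)=\min_{x\in\mathcal S}\|x-y\|^2. \tag{1}$$

A weighted norm reduces to this case by a linear change of variables. For $\theta=(y,\gamma)$ let

$$g_\theta(x)=\|x\|^2-2y'x+\gamma .$$

Then $\|y\|^2-\rho^*(y)$ is the least $\gamma$ such that $g_\theta\ge0$ on $\mathcal S$. It is therefore a convex function of $y$, and the question is whether an LMI describes it.

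### Definition 1.

A set is *LMI representable* if it equals $\{\theta: A(\theta,\alpha)\ge0\text{ for some }\alpha\}$, where the symmetric matrix $A$ is affine in $(\theta,\alpha)$. Problem I is *LMI convexifiable on $Y$* if, for some such $A$,

$$\rho^*(y)=\|y\|^2-\inf\{\gamma: A(y,\gamma,\alpha)\ge0\text{ for some }\alpha\}\qquad\forall y\in Y. \tag{2}$$

We also consider two specific lower bounds. As in [1], expand $p(y+x)p(y-x)=\sum_{i=0}^m w_y^{(2i)}(x)$ into forms of even degree and set

$$\hat w_y(x;c)=\sum_{i=0}^m w_y^{(2i)}(x)\,\bigl(\|x\|^2/c\bigr)^{m-i}.$$

### Definition 2.

For $y\notin\mathcal S$, let $\hat c_k(y)$ be the supremum of the $\bar c\ge0$ such that $\|x\|^{2k}\hat w_y(x;c)$ has a positive definite Gram matrix for every $c\in(0,\bar c)$. On $\mathcal S$ put $\hat c_k=0$. Moreover, let

$$\hat\rho_k(y)=\sup\{c:\ \|x-y\|^2-c\text{ agrees on }\mathcal S\text{ with an element of }\Sigma_k\}.$$

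Both are lower bounds of $\rho^*$. The bound $\hat c_0$ is that of [1], with strict feasibility required along the whole sweep in $c$. The bound $\hat\rho_k$ is of the type introduced in [2],[3], and has the form (2).

We shall use the splitting lemma [13, §11]. Let an analytic function $f\ge0$ vanish at the origin. Its *corank* is the dimension of the kernel of its Hessian. Take coordinates $(z,v)$ in which this kernel is $v=0$. The equation $\partial_vf=0$ defines a graph over $z$, which we call the *valley*. The restriction $\phi(z)$ of $f$ to the valley is the *reduced function*. After a change of the coordinates $v$,

$$f=\phi(z)+\|v\|^2. \tag{3}$$

The same construction applies to small analytic perturbations of $f$. The derivative of $\phi$ with respect to a parameter is the restriction to the valley of the corresponding derivative of $f$.

The first lemma is the known link between LMIs and sums of squares [9],[14].

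**Lemma 1.**

Let $f_\theta$ be polynomials depending affinely on $\theta$. Suppose they are nonnegative on a semialgebraic set $X$ for all $\theta$ in an LMI representable set $\mathcal C$. Then there is a finite dimensional space $U$ of semialgebraic functions on $X$ such that every $f_\theta$, $\theta\in\mathcal C$, is a sum of squares of elements of $U$.

Proof. Restrict to the affine hull of the feasible set and remove the common kernel of the feasible matrices. The LMI is then strictly feasible. By duality, for each $x\in X$ there are $B(x)\ge0$ and $\beta(x)\ge0$ with

$$f_\theta(x)=\operatorname{tr}\bigl(B(x)A(\theta,\alpha)\bigr)+\beta(x).$$

They can be chosen semialgebraically in $x$. Let $U$ be spanned by $\beta^{1/2}$ and the entries of $B^{1/2}$. ■

All our negative results come from the next lemma.

**Lemma 2.**

Let $s$ be a positive definite binary quadratic form and $\psi$ a binary quintic form not divisible by $s$. Let $C$ be large enough, and suppose that

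$$\phi_\epsilon(z)=(s(z)-\epsilon^2)^2+C\epsilon^5+\psi(z)+O(\epsilon^2|z|^4+|z|^6). \tag{4}$$

- i) For small $\epsilon>0$, $\phi_\epsilon$ is positive on a fixed disc about $0$. Its radius can be chosen locally uniformly in $s$, $\psi$ and the constant in the remainder.
- ii) There is no sequence $\epsilon\to0$ along which $\phi_\epsilon=\|G_\epsilon\|^2$ with vector functions $G_\epsilon$ bounded in $C^3$ on a fixed disc about $0$.

Proof. We may take $s=|z|^2$. Where $s\le2\epsilon^2$, the term $C\epsilon^5$ dominates $\psi$ and the remainder. Elsewhere $(s-\epsilon^2)^2\ge|z|^4/4$, while $\psi$ and the remainder are $O(|z|^5)$. This proves i).

On the circle $z=\epsilon e^{\mathrm it}$ we have

$$\phi_\epsilon=\epsilon^5\bigl(C+\psi(e^{\mathrm it})\bigr)+O(\epsilon^6).$$

Since $s$ does not divide $\psi$, the fifth Fourier coefficient of $\psi(e^{\mathrm it})$ is nonzero. Suppose $G_\epsilon$ exists, and let $T_\epsilon$ be its 2-jet at $0$. On the circle $G_\epsilon=O(\epsilon^{5/2})$ and $G_\epsilon-T_\epsilon=O(\epsilon^3)$. Hence $\phi_\epsilon=\|T_\epsilon\|^2+O(\epsilon^{11/2})$. But $\|T_\epsilon\|^2$ is a trigonometric polynomial of degree at most four, a contradiction. ■

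In particular, the $\phi_\epsilon$ cannot be sums of squares from one finite dimensional space of $C^3$ functions on a closed disc. On such a space the uniform norm controls the $C^3$ norm.

## 3 Open sets of surfaces with no LMI representation

We begin with a planar model. Its proof follows Scheiderer's idea [9] of moving an obstruction to a point where the functions of Lemma 1 are smooth.

**Lemma 3.**

Let $h$ be a positive definite binary form of degree ten. Then

$$\mathcal D=\{P:\ \deg P\le4,\ h+P\ge0\text{ on }\mathbb R^2\}$$

is not LMI representable.

Proof. Otherwise Lemma 1 gives a space $U$. Its elements are $C^3$ on some closed disc with centre $a\ne0$. Let $H(z)$ be $h(a+z)$ minus its 4-jet at $z=0$. The quintic term $\psi$ of $H$ is nonzero, since $\psi(a)=\binom{10}{5}h(a)$.

Choose a positive definite $s$ that does not divide $\psi$, so large that $s^2+H>0$ for $z\neq0$. For small $\epsilon$, the polynomial $(s-\epsilon^2)^2+C\epsilon^5+H$ is positive on a fixed disc by Lemma 2 i). It is positive outside the disc too, since there $s^2+H\ge c(1+|z|^{10})$. Translated back to $a$, it belongs to $h+\mathcal D$. This contradicts Lemma 2 ii). ■

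This argument does not apply directly to a generic surface. Very degenerate contacts occur only on a thin subset, where the functions of $U$ may be singular. We avoid the difficulty by recovering the whole model from a single point.

**Lemma 4.**

Let $x_0$ be a nonsingular point of $\mathcal S$ and $g$ a polynomial such that:

- a) $g|_{\mathcal S}$ has at $x_0$ a zero of corank two, with reduced function $h+O(|z|^{11})$, where $h$ is a positive definite form of degree ten;
- b) the affine functions of $x$, restricted to the valley, realize every 4-jet in $z$;
- c) outside each neighbourhood of $x_0$ in $\mathcal S$, $g\ge c(1+\|x\|)$ for some $c>0$.

Let $\mathcal C$ be a set of affine functions $\ell$ with $g+\ell\ge0$ on $\mathcal S$. Suppose it contains every sufficiently small $\ell$ with $g+\ell>0$ on $\mathcal S$. Then $\mathcal C$ is not LMI representable.

Proof. Use the coordinates (3) for $g$. For $|\beta|\le4$ choose affine functions $e_\beta$ equal to $z^\beta+O(|z|^5)$ on the valley. Let $P=\sum P_\beta z^\beta$ have degree at most four, with $h+P>0$. For $t>0$ put

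$$\ell_t=\sum_\beta P_\beta\,t^{10-|\beta|}e_\beta .$$

Its coefficients are $O(t^6)$, so

$$g+\ell_t=t^{10}(h+P)(z/t)+\|v\|^2+O\bigl(|z|^{11}+t^6|z|^5+t^6\|v\|\bigr). \tag{5}$$

The first term is at least $c(t^{10}+|z|^{10})$. Also $t^6|z|^5\le t(t^{10}+|z|^{10})$, and $\|v\|^2-O(t^6\|v\|)\ge-O(t^{12})$. Hence, for small $t$, $g+\ell_t$ is positive on a fixed neighbourhood of $x_0$. By c) it is positive on $\mathcal S$, so $\ell_t\in\mathcal C$. Furthermore, (5) gives

$$t^{-10}(g+\ell_t)(t\zeta,0)\longrightarrow(h+P)(\zeta)\qquad\forall\zeta\in\mathbb R^2. \tag{6}$$

Suppose $\mathcal C$ is representable, and let $K$ be the dimension of the space of Lemma 1. The left side of (6) is then a sum of $K$ squares of functions of $\zeta$. These functions lie in a space of dimension at most $K$ that depends on $t$ but not on $P$. By (6) they are pointwise bounded.

Take their pointwise limits along one ultrafilter converging to $t=0$. Any $K+1$ of the limits are linearly dependent, because their evaluation determinants are limits of zero determinants. As $P$ varies, the limits therefore span a space $U_0$ of dimension at most $K$.

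Consider the set of $P$ for which $h+P$ is a sum of squares from $U_0$. It is LMI representable through Gram matrices, it is closed, and it is contained in $\mathcal D$. It contains every $P$ with $h+P>0$, so it equals $\mathcal D$. This contradicts Lemma 3. ■

**Remark 1.**

The limit argument is a form of the lower semicontinuity of positive semidefinite rank [15]. The role of the exponent ten is that it exceeds twice the degree of $P$. Adding $\ell_t$ displaces the valley, but the effect on the values is only $O(t^{12})$.

It remains to produce such contacts robustly and in low degree. Let $\xi\in\mathbb R^{n-1}$ be stereographic coordinates on the unit sphere, with $\xi=0$ at a point $x_0$. The affine functions on the sphere are spanned by

$$\frac{1}{1+\|\xi\|^2},\qquad\frac{\xi_i}{1+\|\xi\|^2},\qquad\frac{\|\xi\|^2}{1+\|\xi\|^2}. \tag{7}$$

Let $\Phi$ be a polynomial of degree three in the quantities $\xi_i$ and $\|\xi\|^2$. Then $f=\Phi/(1+\|\xi\|^2)^3$ is the restriction to the sphere of a cubic polynomial $F(x)$.

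Assume that $f$ is positive on the sphere except for a zero of corank two at $x_0$, with reduced function $\phi$. Take $\Lambda$ larger than the maximum of $\|\nabla F\|$ on the unit ball, and set

$$p_0=F+\Lambda(1-\|x\|^2),\qquad\theta_0=(0,-1). \tag{8}$$

Then $p_0$ is positive on the closed unit ball except at $x_0$, where its radial derivative is negative. For $p$ near $p_0$, the surface $\mathcal S$ is a radial graph near $x_0$, so $\xi$ is a chart on it. Let $\phi_{p,\theta}$ be the reduced function of $g_\theta|_{\mathcal S}$ in this chart.

**Lemma 5.**

- i) Given a neighbourhood of $x_0$, for $(p,\theta)$ close enough to $(p_0,\theta_0)$ we have $g_\theta>0$ on $\mathcal S$ outside that neighbourhood.
- ii) $\phi_{p_0,\theta_0}$ is $\phi$ times a positive analytic function. Modulo $\phi$, the $\theta$-derivatives of $\phi_{p_0,\theta}$ at $\theta_0$ span the restrictions of (7) to the valley of $f$.

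Proof. The ball $g_\theta\le0$ is close to the unit ball, so i) follows by compactness.

Write the surface $p_0=0$ as $x=R(\xi)\sigma(\xi)$ with $\|\sigma\|=1$. Then $R-1$ and $g_{\theta_0}=R^2-1$ are positive analytic multiples of $f$. In the coordinates (3) for $f$, write $g_{\theta_0}=u(\phi+\|v\|^2)$. Its valley solves

$$2uv+(\phi+\|v\|^2)\,\partial_vu=0,$$

so $v$ is a multiple of $\phi$ there. Since the $\theta$-derivatives of $g_\theta$ span the affine functions of $x$, ii) follows. ■

We are now in a position to prove the first main result.

**Theorem 1.**

Let $n\ge55$. There is a cubic $p_0$ with the following property. For every $m\ge3$ and every closed ball $Y$ of positive radius centred at the origin, there is a neighbourhood of $p_0$ among the polynomials of degree at most $m$ on which Problem I is never LMI convexifiable on $Y$.

Proof. Label 54 of the coordinates $\xi$ as $\xi_\beta$, with $\beta\in\mathbb N^2$ and $1\le|\beta|\le9$. Call the others $\tau$. Put $z=(\xi_{(1,0)},\xi_{(0,1)})$, and set $\xi_\beta=0$ for $|\beta|=10$. With $e_1,e_2$ the unit multi-indices, define

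$$\Theta=\sum_{1\le|\beta|\le9}\ \sum_{i=1,2}(\xi_{\beta+e_i}-z_i\xi_\beta)^2+(1+|z|^2)\|\tau\|^2+\eta\sum_{|\beta|=5}\xi_\beta^2,$$

$$L=\|\xi\|^2-\sum_{1\le|\beta|\le4}\xi_{2\beta},\qquad\Phi=\Theta+(1+\|\xi\|^2)L^2. \tag{9}$$

The quartic part of $\Theta$ is $|z|^2\|\xi\|^2$, so $\Phi$ has degree three in $\xi_i$ and $\|\xi\|^2$. For $\eta\ge0$, $f$ vanishes only at $\xi=0$ and equals one at $\xi=\infty$. The kernel of its Hessian at $0$ is the $z$-plane.

For $\eta=0$ we have $f=O(|z|^{20})$ on the surface $\xi_\beta=z^\beta$, $\tau=0$. By (3), the valley therefore satisfies $\xi_\beta=z^\beta+O(|z|^{10})$. So the functions (7) realize every 9-jet on the valley. This property is open, and we fix a small $\eta>0$ for which it still holds.

For this $\eta$, evaluation on the same surface gives $\phi=O(|z|^{10})$. Near $0$, the double sum in $\Theta$ dominates a multiple of $\sum_{1\le|\beta|\le9}(\xi_\beta-z^\beta)^2$, by induction on $|\beta|$. Together with the last term of $\Theta$, this gives $\phi\ge c|z|^{10}$. Thus $\phi$ starts with a positive definite form of degree ten.

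Define $p_0$ by (8). By Lemma 5 ii), the map taking $\theta$ to the 9-jet of $\phi_{p_0,\theta}$ at $0$ vanishes at $\theta_0$ and is a submersion there. For $p$ near $p_0$, the implicit function theorem gives $\theta_p$ near $\theta_0$ with

$$\phi_{p,\theta_p}=h_p+O(|z|^{11}).$$

Here $h_p$ is a positive definite form of degree ten, and the estimates are uniform in $p$. By Lemma 5 i), $g=g_{\theta_p}$ has a single zero on $\mathcal S$ and satisfies a), b), c) of Lemma 4.

If (2) held, the set of functions $g_\theta-g$ with $\theta$ feasible and $y\in Y$ would contradict Lemma 4. ■

The same mechanism makes the conjecture of Helton and Nie fail on an open set.

**Theorem 2.**

Let $n\ge55$ and let $m\ge4$ be even. There is a nonempty open set of polynomials of degree $m$ for which $\mathcal S$ is compact and nonsingular and its convex hull is not LMI representable.

Proof. Write $x=(\xi,x_n)$ and let

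$$p_1=\Theta+L^2+x_n^4-x_n .$$

As above, for small $\eta>0$ the reduced function of $\Theta+L^2$ starts with a positive definite form of degree ten. Moreover, the affine functions of $\xi$ realize every 9-jet on its valley.

The leading form of $p_1$ is positive definite. On $p_1=0$ the function $x_n$ is nonnegative and vanishes only at the origin. Near the origin it is a positive analytic multiple of $\Theta+L^2$.

Take $\delta>0$ small and $p$ close to $p_1+\delta\|x\|^m$. Then $\mathcal S$ stays in a fixed ball, and it is nonsingular on a dense open set of such $p$. As in Lemma 5 and Theorem 1, the implicit function theorem gives an affine function $g$, close to $x_n$, that satisfies the hypotheses of Lemma 4.

If the convex hull were representable, duality would make the cone of affine functions nonnegative on $\mathcal S$ representable. Its translate by $-g$ would contradict Lemma 4. ■

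## 4 Failure of the LMI-based lower bounds from dimension nine

For the bounds of Definition 2 the squared functions are smooth everywhere. A much less degenerate contact is then enough.

**Theorem 3.**

Let $n\ge9$ and $m\ge3$. There is a nonempty open set of polynomials $p$ of degree $m$ with the following property. For every $k$ there is a point $y$ in the unit ball with

$$\hat c_k(y)<\rho^*(y)\qquad\text{and}\qquad\hat\rho_k(y)<\rho^*(y).$$

Proof. Write $\xi=(z_1,z_2,z_3,z_4,\tau)\in\mathbb C^4\times\mathbb R^{n-9}$ and $z=z_1$. Let $\Phi=\Phi_0+\eta\operatorname{Re}(z^2z_3)$, where

$$\Phi_0=\sum_{j=1}^3\bigl(|z_{j+1}-zz_j|^2-|zz_j|^2\bigr)+\|\tau\|^2+2\|\xi\|^4+\|\xi\|^6 .$$

This has degree three in $\xi_i$ and $\|\xi\|^2$. Since $\sum|zz_j|^2\le\|\xi\|^4$, we have

$$\Phi_0\ge\sum|z_{j+1}-zz_j|^2+\|\tau\|^2+\|\xi\|^4+\|\xi\|^6 .$$

Also $|z^2z_3|\le|z|^2|z_3-zz_2|+\|\xi\|^4\le2\Phi_0$. For $|\eta|<1/4$, the construction (8) therefore applies with a fixed $\Lambda$. The kernel of the Hessian is the $z$-plane.

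First let $\eta=0$. Then $f$ is invariant under $z_j\mapsto e^{\mathrm ijt}z_j$ and under $\tau\mapsto-\tau$. So the valley has the form $z_j=z^j\kappa_j(|z|^2)$, $\tau=0$. Its equations give $z_j-zz_{j-1}=O(|z|^{j+2})$. Hence $\kappa_j(0)=1$ and $\phi=|z|^4+O(|z|^6)$.

For general $\eta$ the invariance survives for $t=2\pi/5$, so

$$\phi=a_\eta|z|^4+\operatorname{Re}(b_\eta z^5)+O(|z|^6).$$

Differentiating at $\eta=0$ gives $b_\eta=\eta+O(\eta^2)$.

Let $\Psi_p(\theta,a)$ be the 4-jet at $0$ of $\phi_{p,\theta}(a+\cdot)$. Let $\mathcal Q$ be the manifold of squares of positive definite quadratic forms. We claim that, for $\eta=0$, $\Psi_{p_0}$ is transversal to $\mathcal Q$ at $(\theta_0,0)$.

Put $\mathfrak a=|z|^2\mathfrak m+\mathfrak m^5$, an ideal containing $\phi$. The quotient by $\mathfrak a$ has the basis

$$1,\quad|z|^2,\quad\operatorname{Re}z^j,\quad\operatorname{Im}z^j\qquad(1\le j\le4).$$

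On the valley, $z_j\equiv z^j$ and $\|\xi\|^2\equiv|z|^2$ modulo $\mathfrak a$. By Lemma 5 ii), the $\theta$-derivatives span the quotient. The tangent space of $\mathcal Q$ consists of $|z|^2$ times the quadratic forms. The $a$-derivatives supply $|z|^2$ times the linear forms. This proves the claim.

Fix a small $\eta\ne0$ for which transversality persists and $b_\eta\neq0$. For every $p$ near $p_0$ there is then $(\theta_p,a_p)$ near $(\theta_0,0)$ with

$$\phi_{p,\theta_p}(a_p+z)=s^2+\psi+O(|z|^6).$$

Here $s$ is positive definite and does not divide $\psi$. The 3-jet is a submersive function of $(\theta,a)$ at this point.

We can thus move $(\theta_p,a_p)$ by $O(\epsilon^2)$ to a point $(\theta_\epsilon,a_\epsilon)$ where the 3-jet is $\epsilon^4+C\epsilon^5-2\epsilon^2s$. The reduced function then has the form (4). By Lemmas 2 i) and 5 i), $g_{\theta_\epsilon}>0$ on $\mathcal S$. Writing $g_{\theta_\epsilon}=\|x-y\|^2-r^2$, this means $r^2<\rho^*(y)$.

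Fix $k$. If $\hat\rho_k(y)=\rho^*(y)$, then $g_{\theta_\epsilon}$ agrees on $\mathcal S$ with an element of $\Sigma_k$.

If $\hat c_k(y)=\rho^*(y)$, then $p(y+r\sigma)p(y-r\sigma)$ agrees on $\|\sigma\|=1$ with an element of $\Sigma_{m+k}$. Substitute $\sigma=(x-y)/\|x-y\|$, with $x\in\mathcal S$ near $x_0$. The second factor is positive. The first is $g_{\theta_\epsilon}(x)$ times a positive analytic function, because $p(x)=0$ and the radial derivative of $p$ is negative. Both statements are uniform in $\epsilon$.

In either case, restriction to the valley writes the reduced function as $\|G_\epsilon\|^2$ with a $C^3$ bound independent of $\epsilon$. By Lemma 2 ii), neither case occurs for small $\epsilon$. ■

## 5 Optimality of the LMI-based lower bounds up to dimension eight

We now show that nine is the first dimension in which Theorem 3 holds. The zeros that matter are the types $A_{2r-1}$ and $X_9$, which open the classification of minima [13],[16].

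### Definition 3.

A zero of a nonnegative analytic function is *mild* if it is isolated and one of the following holds: its corank is at most one; or its corank is two and the quartic term $q$ of the reduced function has four distinct complex roots.

Mildness is unaffected by changes of coordinates and by positive analytic factors.

Let $M$ be a compact nonsingular hypersurface defined by an irreducible polynomial. Until Lemma 8, polynomials are regarded as functions on $M$. Let $V_D$ be the space of those of degree at most $D$, and $\mathcal P_D$ its cone of nonnegative elements. Each $\Sigma_k$ is closed.

We use the versality theorem and the normal forms of the two types [13, §§8, 12]. Near a mild zero of $f$, every $g\in V_D$ close to $f$ can be written as

$$g=\pi_g(z)+\|v\|^2, \tag{10}$$

in coordinates depending analytically on $g$. There are two cases:

- $z\in\mathbb R$, $\deg\pi_g=2r$ and $\pi_f=z^{2r}$. We put $\mu=r$.
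- $z\in\mathbb R^2$, $\deg\pi_g=4$ and $\pi_f=q$. We put $\mu=4$.

**Lemma 6.**

If $g\ge0$ is close to $f$, it has at most $\mu$ zeros in this chart, and all are mild. If it has $\mu$ zeros, then $\pi_g$ is a square in the first case and a sum of two squares in the second.

Proof. The polynomial $\pi_g$ is nonnegative near $0$ and close to a definite form, so it is nonnegative everywhere. The first case is then clear.

In the second case, $\pi_g$ is a sum of squares of quadratic polynomials by Hilbert's theorem. No three zeros are collinear. Five zeros would lie on a unique conic and make $\pi_g$ a square, which its leading form forbids. Four zeros lie on a pencil of conics, which gives two squares. At a zero of corank two, $\pi_g$ is a translate of its leading form, so that zero is mild. ■

The next proof pushes a polynomial towards polynomials with many zeros, in the spirit of Choi and Lam [17].

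**Lemma 7.**

If all zeros of $f\in\mathcal P_D$ are mild, then some neighbourhood of $f$ in $\mathcal P_D$ lies in a single $\Sigma_k$.

Proof. Let $\nu$ be the sum of the numbers $\mu$ over the zeros of $f$. We may assume $D\ge(n+2)\nu+2$. By Lemma 6, all members of an open neighbourhood $\mathcal N$ of $f$ in $\mathcal P_D$ have at most $\nu$ zeros, all mild.

Call a sequence *bad* if it eventually leaves every $\Sigma_k$. Suppose some member of $\mathcal N$ is the limit of a bad sequence in $\mathcal N$. Among such members choose $f_0$ to maximize the dimension of

$$\mathcal L(f_0)=\{e\in V_D:\ |e|\le Cf_0\text{ for some }C\}.$$

Choose a bad sequence $f_j\to f_0$ whose terms have $N$ zeros each, with $N$ maximal. Let $Z_j$ be the zero set of $f_j$. We pass to subsequences freely.

*Step 1: a degenerate zero can be split.* Let $g\in\mathcal N$ have $N$ zeros, one of which, $a$, has a singular Hessian. Let $\omega=\prod\|x-\zeta\|^2$, the product being over the other zeros. After adding a small multiple of $\omega\|x-a\|^4$, we have $g\ge c\,\omega$ outside any given neighbourhood of $a$.

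On a small closed ball about $a$, use the projection $\xi$ on the tangent space as a chart, and consider $g/\omega-t\|\xi\|^2$ for $t>0$. It is zero at $0$ and negative on both sides of $0$ along a kernel direction. So its convex envelope is negative at $0$. An affine function $\ell_t$ supporting the envelope at $0$ therefore touches the function at two or more points.

Also $\ell_t\to0$ as $t\to0$, since $\ell_t\le C\|\xi\|^2$ and $\ell_t(0)\ge-Ct$. Thus, for small $t$, $g-\omega(t\|\xi\|^2+\ell_t)$ is nonnegative and has at least $N+1$ zeros.

Since $\Sigma_k$ is closed and $N$ is maximal, we obtain the following.

(∗) A sequence in $\mathcal N$ tending to $f_0$ eventually lies in one $\Sigma_k$ if each term has more than $N$ zeros, or has $N$ zeros one of which is degenerate.

In particular, we may assume that the zeros of $f_j$ are nondegenerate. Then $\mathcal L(f_j)$ consists of the elements of $V_D$ that vanish with their differential on $Z_j$.

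*Step 2: if $e_j\in\mathcal L(f_j)$ and $e_j\to e$, then $e\in\mathcal L(f_0)$.* Suppose not. After a change of sign, $f_0-\lambda e$ takes negative values for every $\lambda>0$. Let $[-\alpha_j,\beta_j]$ be the set of $\lambda$ with $f_j+\lambda e_j\ge0$, where $\beta_j=\infty$ is allowed. Then $\alpha_j\to0$.

At a finite endpoint there is a new zero or a degenerate zero, since otherwise the interval would extend. So (∗) applies to $f_j-\alpha_je_j$. If $\beta_j\to0$, it also applies to $f_j+\beta_je_j$. By convexity $f_j$ is then not bad.

We may therefore assume $\beta_j\ge2\lambda>0$, with $f_0+\lambda e\in\mathcal N$. Now $f_0+\lambda e\ge f_0/2$, so $\mathcal L(f_0+\lambda e)$ contains both $\mathcal L(f_0)$ and $e$. By the choice of $f_0$, the sequence $f_j+\lambda e_j$ eventually lies in one $\Sigma_k$. Convexity again gives a contradiction.

*Step 3: exactly $\mu$ points of $Z_j$ tend to each zero $a$ of $f_0$.* Suppose only $N_a<\mu$ do. Let $J$ be the ideal of polynomials that are $O(f_0)$ near $a$. Membership in $J$ forces certain Taylor coefficients in (10) to vanish:

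- In the first case, those of $z^i$ with $i<2r$ and of $z^iv_l$ with $i<r$. These are $nr$ conditions.
- In the second, those of $z^\beta$ with $|\beta|\le3$ and of $z^\beta v_l$ with $|\beta|\le1$. These are $3n+1$ conditions.

In both cases $J$ has codimension greater than $nN_a$. The images of $V_0,V_1,\dots$ modulo $J$ grow strictly until they fill the quotient. So $V_{nN_a}$ has a subspace of dimension $nN_a+1$ that meets $J$ only in $0$.

This subspace contains a unit vector vanishing with its differential at the $N_a$ points. Multiply it by $\prod\|x-\zeta\|^2$ over the other points of $Z_j$. The product lies in $\mathcal L(f_j)$, and its limit is not in $J$. This contradicts Step 2.

By Lemma 6, near $a$ we can now write $f_j=\|u_j\|^2$. Here $u_j$ has $n-1$ analytic components, and $u_j\to u$ uniformly on a complex neighbourhood. The limit is $(z^r,v)$ or $(q_1,q_2,v)$ with $q_1^2+q_2^2=q$. The quadratic forms $q_1,q_2$ are coprime, because $q$ has distinct roots. In both cases $(u)$ is a complete intersection ideal of codimension $\mu$. Hence the complex zeros of $u_j$ near $a$ are the $\mu$ points of $Z_j$, and they are simple.

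*Step 4: the limit ideal.* The elements of $V_N$ vanishing on $Z_j$ form a subspace of codimension $N$. Let $b_j$ be a column containing an orthonormal basis of it. Let $b_j\to b$, and let $I$ be the ideal generated by $b$.

Products of $N$ factors $x_i-\zeta_i$, one for each $\zeta\in Z_j$, vanish on $Z_j$. Passing to the limit, every monomial of degree $N$ is the top degree part of an element in the span of $b$. Therefore $I$ has codimension at most $N$.

Near a zero $a$, let $e$ be any polynomial. The sum of the Grothendieck residues of $e\,b_j$ with respect to $u_j$ is zero. By continuity of residues and local duality [18, Ch. 5], the entries of $b$ lie in $(u)$. These local conditions define an ideal of codimension $N$, which must then equal $I$.

So $I$ is generated by $u$ near each zero of $f_0$, and it has no other zeros. Since $(u)/(u)^2$ is free of rank $n-1$ over the local quotient ring, $I^2$ has codimension $nN$.

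*Step 5: lifting representations.* For symmetric matrices $Q$ with entries in $V_d$, put $T_j(Q)=b_j'Qb_j$ and $T(Q)=b'Qb$. Using top degree parts, any element of $I^2\cap V_{d+2N}$ reduces, modulo the image of $T$, to an element of the fixed space $I^2\cap V_{2N}$. For large $d$ the image of $T$ is therefore $I^2\cap V_{d+2N}$. It has codimension at most $nN$.

The image of $T_j$ lies in the space of polynomials vanishing with their differential on $Z_j$. That space has codimension $nN$ in $V_{d+2N}$ and contains $f_j$. By semicontinuity of rank, for large $j$ it equals the image of $T_j$, and $T_j$ and $T$ have the same rank. Consequently $f_0$ is in the image of $T$. Moreover, every solution of $T(Q)=f_0$ is a limit of solutions of $T_j(Q_j)=f_j$.

*Step 6: a positive definite solution.* Near a zero of $f_0$, write $b=Bu$ and $u=\tilde Bb$ with analytic matrices. For small $\delta>0$,

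$$H=\delta E+\tilde B'(E-\delta B'B)\tilde B>0,\qquad b'Hb=f_0 .$$

Near any other point take $H=f_0E/\|b\|^2$.

The analytic local ring is flat over the ring of polynomial functions. So $H$ differs from a polynomial solution by an analytic combination of polynomial solutions of $b'Qb=0$. Freezing the coefficients at the point gives a polynomial solution that is positive definite there.

Combine finitely many of these solutions with a continuous partition of unity. Then approximate the partition by polynomials with sum one. This gives a polynomial matrix $Q>0$ on $M$ with $b'Qb=f_0$.

Every polynomial matrix that is positive definite on a compact real algebraic set equals $S'S$ there, for some polynomial matrix $S$ [19],[20]. Enlarge $d$ so that $Q$ has entries in $V_d$. Place $Q$ in the interior of a simplex of positive definite matrices. The matrices $Q_j$ of Step 5 eventually lie in this simplex. So the $f_j$ lie in one $\Sigma_k$, a contradiction. ■

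Suppose now that a sphere or hyperplane touches $\mathcal S$ at a nonsingular point, locally from one side. Both are graphs over the common tangent plane. Up to sign and a positive factor, the difference of the graphs equals the equation of either one restricted to the other. We call the contact mild if this difference has a mild zero.

**Lemma 8.**

Let $n\le8$ and $m\ge3$. For generic $p$, all one-sided contacts of $\mathcal S$ with spheres are mild. If $m\ge4$, the same holds for hyperplanes.

Proof. The complex projective closure of a generic surface is nonsingular. Suppose it were tangent along a curve to a sphere or hyperplane, of degree $e$. The ratio of the two gradients would be a nowhere vanishing section of $\mathcal O(m-e)$ on a projective curve. This is impossible since $m>e$. By this classical argument, all contacts are isolated.

Fix a sphere and a point on it. We count the conditions on $p$ for a contact there that is not mild. Take orthogonal coordinates $(\bar x,x_n)$ centred at the point, with $x_n$ normal. Polynomials in $\bar x$ realize every 3-jet on the sphere.

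Tangency imposes $n$ conditions. At a one-sided contact the cubic term vanishes on the kernel of the Hessian. So corank at least three imposes at least $6+10$ further conditions, and corank two imposes $3+4$.

In corank two, add to $p$ the cubic $x_nb(\bar x)+x_n^2l(\bar x)$, where $b$ is a quadratic form and $l$ a linear form. On the sphere $x_n=\kappa\|\bar x\|^2+O(\|\bar x\|^4)$ with $\kappa\ne0$. The 3-jet is unchanged, and $q$ changes by $\kappa|z|^2b(z)$. For fixed $b$, the quintic term $\psi$ of the reduced function changes by $\kappa^2|z|^4l(z)$.

If $q$ has a multiple root, one of two cases occurs.

- $q=\pm s^2$. The value $q(1,\mathrm i)$ does not depend on $b$. It determines $s$ modulo $|z|^2$ up to finitely many choices. This leaves at most one parameter for the three coefficients of $b(z)$.
- $q$ has a real double root. One-sidedness makes $\psi$ vanish at that root too. These are three independent conditions on $(b,l)$, and the root varies in one parameter.

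Each case has codimension at least two, which gives at least $n+9$ conditions in all. A sphere with a point on it depends on $2n$ parameters. The exceptional $p$ thus lie in a semialgebraic set of codimension at least $9-n>0$.

For hyperplanes and $m\ge4$, the form $q$ is unrestricted, and a multiple root imposes at least one condition. There are at least $n+8$ conditions and $2n-1$ parameters, with the same conclusion. ■

**Theorem 4.**

Let $2\le n\le8$ and $m\ge3$, and let $p$ be generic of degree $m$ with $\mathcal S\neq\emptyset$.

- i) For every bounded set $Y$ there is $k$ such that $\hat c_k=\rho^*$ on $Y$.
- ii) If $\mathcal S$ is compact, there is $k$ such that $\hat\rho_k=\rho^*$ on $\mathbb R^n$. In particular, Problem I is LMI convexifiable on $\mathbb R^n$.

Proof. i) Let $M$ be the unit sphere. For $y\in Y\setminus\mathcal S$ and $0<r^2<\rho^*(y)$, consider

$$f(\sigma)=\operatorname{sign}(p(y))\,p(y+r\sigma)>0,$$

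scaled to unit norm in $V_m$. Every limit of such functions has only mild zeros. If $r$ has a positive limit, this follows from Lemma 8. If $r\to0$, the limit is a nonzero nonnegative affine function, because $p$ and $\nabla p$ have no common zero. It then has at most one zero, which is nondegenerate.

By Lemma 7 and compactness, there is $k_0$ such that each $f$ satisfies $f-\delta\in\Sigma_{k_0}$ for some $\delta>0$. Hence $f(\sigma)f(-\sigma)-\delta^2\in\Sigma_{2k_0}$. This function is even, so it equals the sum of the squares of the even parts and of the odd parts of the polynomials involved.

Take $m+k\ge2k_0$ and homogenize with powers of $\|x\|^2$. Then $\|x\|^{2k}\hat w_y(x;r^2)$ is a sum of squares plus a positive multiple of $\|x\|^{2(m+k)}$. It therefore has a positive definite Gram matrix.

ii) Compactness forces $m$ to be even, so $m\ge4$. Take $M=\mathcal S$. Consider the elements of unit norm in the span of $1,x_1,\dots,x_n,\|x\|^2$ that are nonnegative on $\mathcal S$. They form a compact set. Their zeros are one-sided contacts with spheres or hyperplanes, or the nondegenerate zero of $\|x-y\|^2$ with $y\in\mathcal S$. By Lemmas 8 and 7 they all lie in one $\Sigma_k$. This applies to $\|x-y\|^2-\rho^*(y)$ for every $y$. ■

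## 6 Application examples

The first example concerns the stability margin studied in [1]. The second shows that Theorem 4 i) needs genericity.

**Example 1.** Consider $\dot\zeta=A(x)\zeta$ with $n\ge55$ uncertain parameters. Let the entries of $A(x)$ be polynomials of degree at most three, close to those of

$$\operatorname{diag}(-p_0(x),-1,\dots,-1),$$

with $p_0$ as in Theorem 1. Up to sign, $\det A(x)$ is close to $p_0$. On a small neighbourhood of the closed unit ball, stability can be lost only near $x_0$, through a simple real eigenvalue.

For a nominal parameter $y$ near $0$, the squared $l_2$ stability margin is therefore $\rho^*(y)$ for the surface $\det A(x)=0$. By Theorem 1, no formula (2) gives this margin for any system in an open set.

**Example 2.** In $\mathbb R^3$ let $z=x_1+\mathrm ix_2$ and

$$p=1-\|x\|^2+(1-x_3)^2+\tfrac18\operatorname{Re}z^5 .$$

On the closed unit ball $1-x_3\ge|z|^2/2$, so $p$ vanishes there only at $(0,0,1)$. On $\mathcal S$,

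$$\|x\|^2-1-2\epsilon^2(1-x_3)+\epsilon^4+C\epsilon^5=(1-x_3-\epsilon^2)^2+C\epsilon^5+\tfrac18\operatorname{Re}z^5 .$$

Near $(0,0,1)$ we have $1-x_3=|z|^2/2+O(|z|^4)$, so the right side has the form (4). The last part of the proof of Theorem 3 applies. For each $k$, both bounds are strict at $y=(0,0,-\epsilon^2)$ for all small $\epsilon>0$.

## 7 Conclusion

This paper has examined the exactness of LMI techniques for the distance from a polynomial surface of degree at least three. For generic surfaces, the sum of squares bounds are uniformly exact on bounded sets precisely in dimensions up to eight. From dimension 55 on, there are open sets of surfaces for which no LMI affine in the point solves the problem. In even degree there are also open sets whose convex hulls have no LMI representation.

The number 55 is not claimed to be optimal. Whether generic surfaces are LMI convexifiable by other means in dimensions 9 to 54 remains open. The proof of Theorem 4 gives no estimate of the order $k$.
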